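\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}

\begin{document}

\title{Directional differentiability for quasi-variational inequalities of
obstacle type via an exact expansion formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Alphonse, Hinterm\"uller and
Rautenberg on the directional differentiability of the solution map of an
elliptic quasi-variational inequality of obstacle type. No differentiability
result for variational inequalities or projections is used. Instead it is shown
that, after an arbitrarily small change in the direction in which the data are
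perturbed, the first order expansion of the solution of an obstacle problem
holds with no remainder. The theorem then follows from the Lipschitz estimate
for the obstacle problem, and Mignot's theorem for a fixed obstacle is obtained
along the way.
\end{abstract}

\section{Introduction}

A quasi-variational inequality (QVI) of obstacle type is an obstacle problem in
which the obstacle responds to the unknown. Such problems originate in impulse
control \cite{BL} and may have many solutions. When the obstacle is fixed one
has a variational inequality (VI), and its solution is a directionally
differentiable function of the source term by the work of Mignot \cite{Mignot}
and Haraux \cite{Haraux}. Alphonse, Hinterm\"uller and Rautenberg \cite{AHR}
extended this to QVIs. They approximate the QVI by a sequence of VIs, apply
Mignot's theorem to each, and show that the derivatives converge and that the
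remainders are small uniformly along the sequence.

The result has since been revisited several times. In \cite{AHR2,AHR3} the
iteration is retained and the compactness hypotheses are removed by a
contraction argument. Wachsmuth \cite{W1} turns the QVI into a VI with a
nonlinear operator, for a Fr\'echet differentiable obstacle map. In \cite{W2}
he treats directionally differentiable obstacle maps, within a much larger
class of problems, by reducing the question to the differentiability of a
resolvent. This is the simplest earlier proof known to us and the closest to
ours. The concavity method of Christof and Wachsmuth \cite{CW} works under
different hypotheses and gives derivatives in Lebesgue spaces. The recent
theorem of Blomeyer and Christof \cite[Theorem 3.6]{BC} on fixed point
equations takes the differentiability of the fixed point map as a hypothesis.

We work in the setting of \cite{AHR}. Let $\xi$ be a Radon measure on a locally
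compact, $\sigma$-compact space $X$, and let $V$ be a Hilbert space embedded
continuously and densely in $H:=L^2(X;\xi)$. We assume that $V\cap C_c(X)$ is
dense both in $V$ and in $C_c(X)$, and that there is a constant $\kappa$ such
that $v^+\in V$ and $\norm{v^+}{V}\le\kappa\norm{v}{V}$ for all $v\in V$. We
write $v=v^+-v^-$. The linear operator $A\colon V\to V^*$ is bounded, coercive
and T-monotone: with constants $C_a,C_b>0$,
\[
\langle Av,w\rangle\le C_b\norm{v}{V}\norm{w}{V},\qquad
\langle Av,v\rangle\ge C_a\norm{v}{V}^2,\qquad
\langle Av^+,v^-\rangle\le0
\]
for all $v,w\in V$. The obstacle map $\Phi\colon H\to V$ is increasing for the
a.e.\ ordering. For $f\in V^*$, we let $\mathbf Q(f)$ be the set of solutions
$u\in V$ of
\[
u\le\Phi(u):\qquad \langle Au-f,u-v\rangle\le0
\quad\forall v\in V \text{ with } v\le\Phi(u).
\]

Our approach is best explained by comparison. To reach the theorem of
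\cite{AHR} by way of \cite{W2}, one needs
\begin{enumerate}[label=(\alph*)]
\item the polyhedricity of the cone of non-negative functions and the
description of its tangent cones in terms of capacity,
\item the Mignot--Haraux theorem on differentiating projections,
\item an implicit function theorem for generalised equations
\cite[Theorem 12]{W2},
\item a reduction of the QVI to such equations, either by locally inverting
$\mathrm{id}-\Phi$ or by iteration \cite[\S4]{W2}.
\end{enumerate}
We replace (a) by a short argument of the same kind, which approximates the
multiplier as well as the state and keeps the two \emph{exactly} complementary
(Proposition~\ref{prop:exact}). It shows that if $u\in\mathbf Q(f)$ and
$\alpha$ solves the linearised QVI, then $u+t\alpha$ is itself the solution of
an obstacle problem with almost the right data. Steps (b), (c) and (d) are then
replaced by the single inequality \eqref{eq:final}. In particular, we never
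take weak limits of difference quotients or pass to the limit in a VI.

\subsection{Definitions, assumptions and standard facts}

For a convex cone $C\subset V$ we set
$C^*:=\{\lambda\in V^*:\langle\lambda,v\rangle\ge0\ \forall v\in C\}$. The cone
of non-negative elements of $V$ is $V_+$, and $V^*$ is ordered by
$V_+^*:=(V_+)^*$. Order intervals $[v_1,v_2]$ are taken in $H$, and
$B_\epsilon(u)$ denotes a closed ball in $V$.

Fix $f\in V^*$ and $u\in\mathbf Q(f)$. We make two local assumptions.
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item\label{H1} For every $h\in V$, the limit
$\Phi'(u)(h):=\lim_{t\to0^+}t^{-1}(\Phi(u+th)-\Phi(u))$ exists in $V$.
\item\label{H2} For some $\epsilon>0$, the map $\Phi\colon B_\epsilon(u)\to V$
is Lipschitz with a constant $C_\Phi<C_a/C_b$.
\end{enumerate}

\begin{remark}\label{rem:hyp}
Both follow from the hypotheses of \cite{AHR}, as observed in \cite{AHR2,W1}.
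Assumption (A1) of \cite{AHR} is that $\Phi\colon V\to V$ is Hadamard
directionally differentiable, which gives \ref{H1}. Assumption (A5) is that
$\norm{\Phi'(v)(h)}{V}\le C_\Phi\norm{h}{V}$ for $v\in B_\epsilon(u)$ and
$h\in V$, with $C_\Phi<C_a/(C_a+C_b)$. Under these, for
$v_0,v_1\in B_\epsilon(u)$, the function $s\mapsto\Phi(v_0+s(v_1-v_0))$ is
continuous on $[0,1]$ and has a right derivative of norm at most
$C_\Phi\norm{v_1-v_0}{V}$. The mean value inequality gives \ref{H2}.
\end{remark}

The statement of the theorem involves the capacity associated with $V$; as
usual, q.e.\ means outside a set of capacity zero. We use two basic facts of
potential theory. See \cite[\S3]{Mignot} for the present framework, and
\cite[\S\S2.1--2.2]{FOT} and \cite[\S6.4.3]{BS} for textbook accounts in
Dirichlet and Sobolev spaces.
\begin{enumerate}[label=(\textbf{F\arabic*})]
\item\label{F1} Each $v\in V$ has a q.e.\ unique quasi-continuous
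representative, with which we identify it. If $v\ge0$ a.e., then $v\ge0$ q.e.
If $v_n\to v$ in $V$, then a subsequence converges to $v$ q.e.
\item\label{F2} Each $\lambda\in V_+^*$ is given by a non-negative Radon
measure which does not charge sets of capacity zero:
$\langle\lambda,v\rangle=\int_X v\,\mathrm d\lambda$ for all $v\in V$.
\end{enumerate}
Apart from these and Banach's fixed point theorem, we need three classical
results.
\begin{itemize}
\item The Lions--Stampacchia theorem \cite[Theorem II.2.1]{KS}: a VI for a
bounded coercive linear operator on a non-empty closed convex subset of $V$ has
exactly one solution.
\item The bipolar theorem: a point of a Hilbert space lies in the closure of a
convex cone if every continuous linear functional that is non-negative on the
cone is non-negative at the point.
\item The Knaster--Tarski theorem \cite{Tarski}: an increasing map of a
complete lattice into itself has a fixed point. Non-empty order intervals of
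$L^2(X;\xi)$ are complete lattices.
\end{itemize}

\subsection{Main results}

Let $\mathcal A(u):=\{x\in X:u(x)=\Phi(u)(x)\}$ and, for $w\in V$,
\begin{align*}
\mathcal K^u(w):=\{\varphi\in V:\ &\varphi\le\Phi'(u)(w)
\text{ q.e.\ on }\mathcal A(u),\\
&\langle Au-f,\varphi-\Phi'(u)(w)\rangle=0\}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $f\in V^*$ and $u\in\mathbf Q(f)$, and assume \ref{H1} and \ref{H2}. Let
$d\in V_+^*$ and set $\bar q(t):=A^{-1}(f+td)$. Then there exist
$q(t)\in\mathbf Q(f+td)\cap[u,\bar q(t)]$, for every $t>0$, and
$\alpha=\alpha(d)\in V_+$ such that
\[
q(t)=u+t\alpha+o(t),\qquad t^{-1}o(t)\to0\text{ in $V$ as }t\to0^+.
\]
The function $\alpha$ is the unique solution of the QVI
\begin{equation}\label{eq:alpha}
\alpha\in\mathcal K^u(\alpha):\qquad
\langle A\alpha-d,\alpha-v\rangle\le0\quad\forall v\in\mathcal K^u(\alpha),
\end{equation}
and it is positively homogeneous in $d$.
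\end{theorem}

By Remark~\ref{rem:hyp}, this contains the main theorem of \cite{AHR}
(Theorem~1 there, Theorem~1.6 in the arXiv version). The other hypotheses of
that theorem, namely (A2)--(A4), $\Phi(0)\ge0$, $f\ge0$ and
$u\in[0,A^{-1}f]$, are not needed. We claim novelty only for the proof, since
\ref{H1} and \ref{H2} are known from \cite{W2} to suffice for
differentiability. The companion result of \cite{AHR} on strict complementarity
also follows.

\begin{corollary}\label{cor:strict}
Suppose in addition that
$\mathcal K^u(w)=\{\varphi\in V:\varphi=\Phi'(u)(w)\text{ q.e.\ on }
\mathcal A(u)\}$. Then \eqref{eq:alpha} holds with equality. If moreover
$\Phi'(u)$ is linear, then
$\alpha(c_1d_1+c_2d_2)=c_1\alpha(d_1)+c_2\alpha(d_2)$ for all $c_1,c_2>0$ and
$d_1,d_2\in V_+^*$.
\end{corollary}

\section{Exact expansion formula for variations in the source term and the
obstacle}

\subsection{Continuous dependence and comparison}

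Let $C\subset V$ be a closed convex cone. We call a pair $(z,\mu)$
\emph{$C$-complementary} if $z\in C$, $\mu\in C^*$ and
$\langle\mu,z\rangle=0$. For $g\in V^*$ and $\psi\in V$, let $S_C(g,\psi)$ be
the solution of the VI
\[
y\in\psi-C:\qquad\langle Ay-g,y-v\rangle\le0\quad\forall v\in\psi-C.
\]
In terms of $z=\psi-y$ and $\mu=g-Ay$, this says that $z\in C$ and
$\langle\mu,p-z\rangle\ge0$ for all $p\in C$. Taking $p=0$ and $p=2z$, we see
that
\begin{equation}\label{eq:comp}
y=S_C(g,\psi)\iff(\psi-y,\,g-Ay)\text{ is $C$-complementary}.
\end{equation}
We abbreviate $S:=S_{V_+}$, so that $y\in\mathbf Q(g)$ means $y=S(g,\Phi(y))$.
The following properties are standard.

\begin{lemma}\label{lem:VI}
Let $g_1,g_2\in V^*$, $\psi_1,\psi_2\in V$ and $y_i=S_C(g_i,\psi_i)$. Then
\begin{equation}\label{eq:lip}
C_a\norm{y_1-y_2}{V}\le\norm{g_1-g_2}{V^*}+C_b\norm{\psi_1-\psi_2}{V}.
\end{equation}
If $C=V_+$, $g_1\le g_2$ and $\psi_1\le\psi_2$, then
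$y_1\le y_2\le A^{-1}g_2$.
\end{lemma}

\begin{proof}
Let $(z_i,\mu_i)$ be the pairs in \eqref{eq:comp} and put $e:=y_1-y_2$. Then
\[
\langle Ae-(g_1-g_2),\,e-(\psi_1-\psi_2)\rangle
=\langle\mu_1-\mu_2,z_1-z_2\rangle\le0.
\]
This gives \eqref{eq:lip} if $g_1=g_2$ or $\psi_1=\psi_2$. The general case
follows by changing one datum at a time.

Coercivity and T-monotonicity (applied to $-v$) give
$C_a\norm{v^+}{V}^2\le\langle Av,v^+\rangle$, so that
$\langle Av,v^+\rangle\le0$ implies $v\le0$. For ordered data we have
$0\le e^+\le z_2$, hence $\langle\mu_2,e^+\rangle=0$ and
$\langle Ae,e^+\rangle=\langle g_1-g_2-\mu_1,e^+\rangle\le0$. Thus $e\le0$.
Likewise $v=y_2-A^{-1}g_2$ satisfies $Av=-\mu_2\le0$, so $v\le0$.
\end{proof}

\subsection{The expansion formula}

To each $b\in V_+$ we attach the two convex cones
\begin{align*}
I(b)&:=\{p\in V:0\le p\le cb\text{ for some }c\ge0\},\\
N(b)&:=\{\lambda\in V_+^*:\langle\lambda,b\rangle=0\}.
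\end{align*}
Every pair in $I(b)\times N(b)$ is $V_+$-complementary. The next lemma is the
truncation argument that underlies the classical proofs of polyhedricity
\cite{Mignot,Haraux,W0}.

\begin{lemma}\label{lem:trunc}
If $v\in V$ satisfies $\langle\lambda,v\rangle\ge0$ for all $\lambda\in N(b)$,
then $v^-\in\overline{I(b)}$.
\end{lemma}

\begin{proof}
Since $N(b)=(V_++\mathbb Rb)^*$, the bipolar theorem provides
$v_n\in V_++\mathbb Rb$ with $v_n\to v$ in $V$. The functions $v_n^-$ lie in
$I(b)$. They are bounded in $V$ and converge to $v^-$ in $H$, hence weakly in
$V$. The closed convex set $\overline{I(b)}$ is weakly closed.
\end{proof}

Now let $y=S(g,\psi)$, $z:=\psi-y$ and $\mu:=g-Ay$. The \emph{critical cone}
for the data $(g,\psi)$ is
\[
K:=\{v\in V:v\ge0\text{ q.e.\ on }\{z=0\},\ \langle\mu,v\rangle=0\}.
\]
By \ref{F1}, it is a closed convex cone which contains $\pm I(z)$ and every
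$v\in V_+$ with $\langle\mu,v\rangle=0$.

\begin{proposition}[Expansion without remainder]\label{prop:exact}
Let $d\in V^*$, $h\in V$ and $\beta:=S_K(d,h)$. For every $\eta>0$ there exist
$\hat d\in V^*$, $\hat h\in V$ and $t_0>0$ such that
$\norm{\hat d-d}{V^*}+C_b\norm{\hat h-h}{V}\le\eta$ and
\[
S(g+t\hat d,\,\psi+t\hat h)=y+t\beta\qquad\text{for }0\le t\le t_0.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:comp}, the pair $(w,\nu):=(h-\beta,\,d-A\beta)$ is
$K$-complementary. Put
\[
b:=z+w^+.
\]
We shall move $(w,\nu)$ slightly so that $(z+tw,\mu+t\nu)$ lies in
$I(b)\times N(b)$ for small $t$.

\smallskip
\noindent\emph{Step 1: $w^-\in\overline{I(z)}$.}
By \ref{F2}, each $\lambda\in N(z)$ is a measure concentrated on $\{z=0\}$,
where $w\ge0$ q.e. Thus $\langle\lambda,w\rangle\ge0$, and
Lemma~\ref{lem:trunc} applies.

\smallskip
\noindent\emph{Step 2: $\mu$ and $\nu$ vanish on $I(b)$.}
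Both functionals belong to $K^*$, and $K$ contains $\pm z$ and, by Step~1,
$\pm w^-$. So both vanish at $z$ and $w^-$. They also vanish at $w$, and hence
at $b=z+w+w^-$. In particular $\mu\in N(b)$, so $\mu$ vanishes on $I(b)$ and
$I(b)\subset K$. If $0\le p\le cb$, then $p$ and $cb-p$ therefore lie in $K$,
which gives $0\le\langle\nu,p\rangle\le c\langle\nu,b\rangle=0$.

\smallskip
\noindent\emph{Step 3: $\nu\in\overline{N(b)+\mathbb R\mu}$.}
Let $v\in V$ satisfy $\langle\mu,v\rangle=0$ and
$\langle\lambda,v\rangle\ge0$ for all $\lambda\in N(b)$. By the bipolar theorem
in $V^*$, it suffices to show that $\langle\nu,v\rangle\ge0$.
Lemma~\ref{lem:trunc} and Step~2 show that $\mu$ and $\nu$ vanish at $v^-$.
Hence $\langle\mu,v^+\rangle=0$, so $v^+\in K$ and
$\langle\nu,v\rangle=\langle\nu,v^+\rangle\ge0$.

\smallskip
\noindent\emph{Step 4.}
By Steps 1 and 3, there are pairs
\[
(\hat w,\hat\nu)=(w^+-p,\ \lambda+s\mu),\qquad
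p\in I(z),\quad\lambda\in N(b),\quad s\in\mathbb R,
\]
arbitrarily close to $(w,\nu)$. For any such pair and all small $t\ge0$,
\[
z+t\hat w=(z-tp)+tw^+\in I(b),\qquad
\mu+t\hat\nu=(1+ts)\mu+t\lambda\in N(b).
\]
Thus $(z+t\hat w,\mu+t\hat\nu)$ is $V_+$-complementary. By \eqref{eq:comp},
this is the claim with $\hat h:=\beta+\hat w$ and $\hat d:=A\beta+\hat\nu$.
\end{proof}

\begin{remark}
Together with \eqref{eq:lip}, the proposition gives
$C_a\norm{S(g+td,\psi+th)-y-t\beta}{V}\le t\eta$ for $t\le t_0$. For $h=0$ this
is Mignot's theorem for the obstacle $\psi$.

For polyhedral sets in finite dimensions the expansion is exact with no change
of direction, by Robinson's reduction lemma \cite[Lemma 2E.4]{DR}. This fails
in function spaces, where the free boundary can move with $t$.
Proposition~\ref{prop:exact} says that it remains true for a dense set of
directions, a statement we have not found in the literature. Step~3 is
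essentially polyhedricity in dual form. Using it at $z+w^+$ instead of at $z$
is what removes the term $t^2\langle\hat\nu,\hat w\rangle$ from the
complementarity condition.
\end{remark}

\section{Existence for the perturbed and the linearised QVI}

From now on the hypotheses of Theorem~\ref{thm:main} are in force,
$\theta:=C_bC_\Phi/C_a<1$, and $K$ is the critical cone for the data
$(f,\Phi(u))$. The fixed point arguments of this section are well known. The
use of order is due to Tartar \cite{Tartar}, the condition $\theta<1$ appears
in \cite{NS}, and the contraction on a ball is used in \cite{AHR2,AHR3}.

\begin{lemma}\label{lem:q}
For every $t>0$ there exists $q(t)\in\mathbf Q(f+td)\cap[u,\bar q(t)]$. It can
be chosen in $B_\epsilon(u)$ whenever
$t\norm{d}{V^*}\le(1-\theta)C_a\epsilon$.
\end{lemma}

\begin{proof}
Define $T\colon H\to V$ by $T(v):=S(f+td,\Phi(v))$. By Lemma~\ref{lem:VI}, $T$
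is increasing and $u=S(f,\Phi(u))\le T(v)\le\bar q(t)$ for all $v\ge u$. So $T$
maps the non-empty interval $[u,\bar q(t)]$ into itself, and it has a fixed
point there by the Knaster--Tarski theorem.

By \eqref{eq:lip} and \ref{H2}, $T$ is $\theta$-Lipschitz on $B_\epsilon(u)$.
Under the stated condition on $t$ we also have
$\norm{T(u)-u}{V}\le(1-\theta)\epsilon$. Then $T$ maps the non-empty closed
subset $B_\epsilon(u)\cap[u,\bar q(t)]$ of $V$ into itself, and Banach's
theorem gives a fixed point in this set.
\end{proof}

\begin{lemma}\label{lem:alpha}
The QVI \eqref{eq:alpha} is equivalent to
\begin{equation}\label{eq:fix}
\alpha=S_K(d,\Phi'(u)(\alpha)).
\end{equation}
It has a unique solution, which is positively homogeneous in $d$.
\end{lemma}

\begin{proof}
The equivalence holds because $\mathcal K^u(w)=\Phi'(u)(w)-K$. By \ref{H1} and
\ref{H2}, the map $\Phi'(u)$ is $C_\Phi$-Lipschitz on $V$. Hence, by
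\eqref{eq:lip}, the right hand side of \eqref{eq:fix} is a $\theta$-contraction
of $V$ as a function of $\alpha$. Homogeneity follows from uniqueness, since
$S_K$ and $\Phi'(u)$ are positively homogeneous.
\end{proof}

\section{Estimate on the higher order term and conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q(t)$ from Lemma~\ref{lem:q}, in $B_\epsilon(u)$ for small $t$, and
$\alpha$ from Lemma~\ref{lem:alpha}. Put $h:=\Phi'(u)(\alpha)$ and
$o(t):=q(t)-u-t\alpha$, and let $\eta>0$. Since $\alpha=S_K(d,h)$,
Proposition~\ref{prop:exact} provides $\hat d$ and $\hat h$ with
$\norm{\hat d-d}{V^*}+C_b\norm{\hat h-h}{V}\le\eta$ such that, for all small
$t$,
\[
u+t\alpha=S(f+t\hat d,\,\Phi(u)+t\hat h),
\qquad\text{while}\qquad q(t)=S(f+td,\,\Phi(q(t))).
\]
Both functions lie in $B_\epsilon(u)$ for small $t$, so \eqref{eq:lip} and
\ref{H2} yield
\begin{equation}\label{eq:final}
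\begin{aligned}
C_a\norm{o(t)}{V}
&\le t\norm{d-\hat d}{V^*}+C_b\norm{\Phi(q(t))-\Phi(u)-t\hat h}{V}\\
&\le t\eta+C_bC_\Phi\norm{o(t)}{V}
+C_b\norm{\Phi(u+t\alpha)-\Phi(u)-th}{V}.
\end{aligned}
\end{equation}
After division by $t$, the last term tends to zero by \ref{H1}. Therefore
\[
\limsup_{t\to0^+}\frac{\norm{o(t)}{V}}{t}\le\frac{\eta}{C_a-C_bC_\Phi}.
\]
As $\eta$ is arbitrary, $t^{-1}o(t)\to0$ in $V$. Finally, $\alpha$ is the limit
of the functions $t^{-1}(q(t)-u)\in V_+$, so $\alpha\in V_+$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
The hypothesis makes $K$ a linear subspace, so $K^*$ is its annihilator. By
\eqref{eq:comp} and \eqref{eq:fix}, $d-A\alpha$ vanishes on $K$, which gives
equality in \eqref{eq:alpha}. By \eqref{eq:comp} again, $S_K$ is linear. If
$\Phi'(u)$ is also linear, then the unique solution of \eqref{eq:fix} depends
linearly on $d$.
\end{proof}

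\begin{remark}[Selection mechanism and unsigned directions]
For small $t$, Banach's theorem gives $q(t)=\lim_{n\to\infty}T^n(u)$, so the
solution differentiated above is the one selected in \cite{AHR}. The sign of
$d$, the monotonicity of $\Phi$ and the T-monotonicity of $A$ were used only
for the order bounds on $q(t)$ and $\alpha$ and for existence when $t$ is
large. Without them one applies Banach's theorem on $B_\epsilon(u)$, and the
same proof gives the expansion for small $t$ in every direction $d\in V^*$, as
in \cite{AHR2,W2}.
\end{remark}

\end{document}
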